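# A short proof of the iteration complexity of the generalized Peaceman-Rachford splitting method for separable convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Peng proved ergodic and nonergodic $\mathcal O(1/t)$ bounds for the generalized Peaceman-Rachford splitting method (GPRSM) of Sun and Liu. We derive both bounds from one elementary computation, which splits the change of a quadratic form into an $x$-part and a $y$-part. The proof uses no prediction-correction matrices and no separate estimate of cross terms. We assume that the proximal matrices are positive semidefinite, that the sum of the two relaxation factors lies in $(0,2)$, that the subproblems have minimizers and, for the nonergodic bound, that a saddle point exists. The ergodic bound keeps its constant, and the nonergodic bound is obtained without the additional term involving the first step.

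**Key Words:** Convex minimization; Generalized Peaceman-Rachford splitting method; Alternating direction method of multipliers; Iteration complexity.

## 1 Introduction

This paper concerns the two-block convex program

$$\min\{f(x)+g(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}. \tag{1.1}$$

Here $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^m\to\mathbb R$ are convex, $A\in\mathbb R^{l\times n}$, $B\in\mathbb R^{l\times m}$, $b\in\mathbb R^l$, and the sets $\mathcal X\subseteq\mathbb R^n$, $\mathcal Y\subseteq\mathbb R^m$ are nonempty, closed and convex.

Standard methods for (1.1) include the alternating direction method of multipliers (ADMM) [1, 2], its generalized form (GADMM) [3], and the Peaceman-Rachford splitting method [4] with its strictly contractive variant [5]. Sun and Liu [6] combined two relaxation factors $\alpha,\gamma$ with two proximal matrices $G_1,G_2$. With the abbreviation $r^k=Ax^{k+1}+By^k-b$, their GPRSM is

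$$\begin{cases}
x^{k+1}\in\operatorname*{argmin}\limits_{x\in\mathcal X}\big\{f(x)-\langle\lambda^k,Ax\rangle+\frac\rho2\|Ax+By^k-b\|^2+\frac12\|x-x^k\|_{G_1}^2\big\},\\[2pt]
\lambda^{k+\frac12}=\lambda^k-\gamma\rho r^k,\\[2pt]
y^{k+1}\in\operatorname*{argmin}\limits_{y\in\mathcal Y}\big\{g(y)-\langle\lambda^{k+\frac12},By\rangle+\frac\rho2\|\alpha r^k+B(y-y^k)\|^2+\frac12\|y-y^k\|_{G_2}^2\big\},\\[2pt]
\lambda^{k+1}=\lambda^{k+\frac12}-\rho\big(\alpha r^k+B(y^{k+1}-y^k)\big),
\end{cases} \tag{1.2}$$

where $\|v\|_G^2=v^\top Gv$. Throughout, $w^k=(x^k,y^k,\lambda^k)$, $k\ge0$, is any sequence satisfying (1.2), the matrices $G_1,G_2$ are symmetric, and

$$\rho>0,\qquad G_1\succeq0,\qquad G_2\succeq0,\qquad s:=\alpha+\gamma\in(0,2). \tag{1.3}$$

Zhang and Peng [7] assume in addition that $\alpha,\gamma>0$, that $B$ has full column rank, and that $G_1$ or $G_2$ is positive definite. Their main results are an ergodic bound [7, Thm. 3.2], which is (3.4) below, and the nonergodic bound [7, Thm. 3.4]

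$$\|w^t-w^{t+1}\|_{\mathcal T}^2\le\frac1t\Big(\frac1\kappa\|w^0-w^*\|_{\mathcal T}^2+\|y^0-y^1\|_{G_2}^2\Big),\qquad \kappa=\min\Big\{1,\frac{2-s}{s}\Big\}. \tag{1.4}$$

Here $w^*$ is a saddle point and $\mathcal T$ is the matrix in (2.2). (The statement in [7] prints the last norm with subscript $\mathcal T$; the subscript $G_2$ comes from its proof, see [7, (3.34)].)

The proof in [7] follows the prediction-correction technique of He and Yuan [8, 9], which Fang, He, Liu and Yuan [10] had used to obtain rates of both kinds for linearized GADMM. It starts from relations between $\mathcal T$ and three further block matrices. It then proves, by three separate arguments, a contraction inequality, the monotonicity of $\|w^k-w^{k+1}\|_{\mathcal T}$, and an estimate for the cross term $\langle\lambda^k-\lambda^{k+1},B(y^k-y^{k+1})\rangle$.

Expanding the square in the $y$-subproblem shows that (1.2) is the proximal GADMM with relaxation factor $s$, so other work on that method is also relevant. Adona, Gonçalves and Melo [11] use the same matrix $\mathcal T$ and the same cross-term estimate to fit it into a hybrid proximal extragradient framework, and they obtain ergodic and best-iterate bounds. H. Sun [12] obtains ergodic bounds in Hilbert spaces from a partial gap function. Jin [13] proves a nonergodic $o(1/t)$ rate for $s=1$. Davis and Yin [14] treat $G_1=G_2=0$ through nonexpansive operators for the dual problem. The proximal point analysis of [15, 16] concerns a different scheme, in which the proximal centers are relaxed too.

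We prove the ergodic bound of [7], and (1.4) without its last term, under (1.3) alone. The idea is to insert an intermediate quadratic quantity between the $x$-step and the $y$-step (Lemma 3.1). Applied to $w^k-w$, this gives the contraction inequality. Applied to $w^{k-1}-w^k$, it gives

$$\|w^k-w^{k+1}\|_{\mathcal T}^2\le h_k\le\|w^{k-1}-w^k\|_{\mathcal T}^2,$$

where $h_k$ consists of three squares whose sums are already controlled by the contraction inequality. One computation thus replaces the three arguments, and no result from the cited papers is needed.

Several ingredients are borrowed. The variational inequality formulation and the plan of combining monotonicity with summability come from [8, 9]. The vector $\lambda+\rho By$ is the classical Douglas-Rachford variable of ADMM (see [3, 12, 14]). The contraction inequality is equivalent to [7, (3.6)], and the left inequality above is equivalent to the cross-term estimate in [7, Lem. 3.6] and [11, Lem. 3.2]. Our contribution is their common derivation, in which the cross-term estimate is simply one half of the proof of monotonicity.

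Section 2 fixes the notation and records the optimality conditions. Section 3 proves the two bounds, Section 4 examines an exactly solvable example, and Section 5 concludes.

## 2 Preliminaries

Write $u=(x,y)$, $w=(x,y,\lambda)$, $\Omega=\mathcal X\times\mathcal Y\times\mathbb R^l$ and $\Phi(u)=f(x)+g(y)$. Define

$$\mathcal F(w)=\begin{pmatrix}-A^\top\lambda\\-B^\top\lambda\\Ax+By-b\end{pmatrix},\qquad 
\Gamma(\bar w,w)=\Phi(\bar u)-\Phi(u)+\langle\bar w-w,\mathcal F(w)\rangle. \tag{2.1}$$

The function $\Gamma$ is convex in its first argument. The set $\Omega^*$ of saddle points consists of the $w^*\in\Omega$ that solve the variational inequality $\Gamma(w,w^*)\ge0$ for all $w\in\Omega$.

The bounds of [7] are expressed through the matrix

$$\mathcal T=\begin{pmatrix}G_1&0&0\\0&G_2+\frac\rho sB^\top B&\frac{1-s}sB^\top\\0&\frac{1-s}sB&\frac1{s\rho}I_l\end{pmatrix}. \tag{2.2}$$

We need only its quadratic form. In terms of the linear map $z(w)=\lambda+\rho By$, this is

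$$\|w\|_{\mathcal T}^2=\|x\|_{G_1}^2+\|y\|_{G_2}^2+\frac1{s\rho}\|z(w)\|^2-2\langle\lambda,By\rangle. \tag{2.3}$$

Since $0<s<2$, the last two terms together are at least $\frac1{2\rho}\|\lambda-\rho By\|^2$. Hence $\mathcal T\succeq0$.

The two multiplier updates in (1.2) add up to

$$z(w^{k+1})=z(w^k)-s\rho r^k. \tag{2.4}$$

As in [7], put $\bar\lambda^k=\lambda^k-\rho r^k$ and $\bar w^k=(x^{k+1},y^{k+1},\bar\lambda^k)\in\Omega$. The negative gradients of the smooth parts of the two subproblems, at $x^{k+1}$ and $y^{k+1}$ respectively, are

$$\xi^{k+1}=A^\top\bar\lambda^k+G_1(x^k-x^{k+1}),\qquad \eta^{k+1}=B^\top\lambda^{k+1}+G_2(y^k-y^{k+1}).$$

The first-order optimality conditions therefore read, for $k\ge0$,

$$\begin{aligned}
f(x^{k+1})-f(x)&\le\langle x^{k+1}-x,\xi^{k+1}\rangle&&\forall x\in\mathcal X,\\
g(y^{k+1})-g(y)&\le\langle y^{k+1}-y,\eta^{k+1}\rangle&&\forall y\in\mathcal Y.
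\end{aligned} \tag{2.5}$$

Testing two consecutive conditions at each other's minimizer and adding gives

$$\langle x^k-x^{k+1},\xi^k-\xi^{k+1}\rangle\ge0,\qquad\langle y^k-y^{k+1},\eta^k-\eta^{k+1}\rangle\ge0\qquad(k\ge1). \tag{2.6}$$

## 3 Worst-case iteration complexity

Both bounds rest on the following algebraic lemma. Its intermediate quantity $h$ takes the $x$-component and $z$ from the new vector, and the $y$-component from the old one.

**Lemma 3.1** Let $d=(p,q,\mu)$ and $d_+=(p_+,q_+,\mu_+)$ in $\mathbb R^n\times\mathbb R^m\times\mathbb R^l$, and $r\in\mathbb R^l$, satisfy $z(d_+)=z(d)-s\rho r$. Put

$$\begin{aligned}
h&=\|p_+\|_{G_1}^2+\|q\|_{G_2}^2+\tfrac1{s\rho}\|z(d_+)\|^2,\\
P&=\langle\mu-\rho r,\,r-Bq\rangle+\langle p_+,G_1(p-p_+)\rangle,\\
Q&=\langle\mu_+,Bq_+\rangle+\langle q_+,G_2(q-q_+)\rangle.
\end{aligned}$$

Then

$$\|d\|_{\mathcal T}^2-h=2P+\|p-p_+\|_{G_1}^2+(2-s)\rho\|r\|^2, \tag{3.1}$$

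$$h-\|d_+\|_{\mathcal T}^2=2Q+\|q-q_+\|_{G_2}^2. \tag{3.2}$$

**Proof** By (2.3) and the hypothesis,

$$\begin{aligned}
\|d\|_{\mathcal T}^2-h&=\|p\|_{G_1}^2-\|p_+\|_{G_1}^2+2\langle\mu+\rho Bq,r\rangle-s\rho\|r\|^2-2\langle\mu,Bq\rangle\\
&=\|p\|_{G_1}^2-\|p_+\|_{G_1}^2+2\langle\mu-\rho r,\,r-Bq\rangle+(2-s)\rho\|r\|^2,\\[2pt]
h-\|d_+\|_{\mathcal T}^2&=\|q\|_{G_2}^2-\|q_+\|_{G_2}^2+2\langle\mu_+,Bq_+\rangle.
\end{aligned}$$

Now use $\|v\|_G^2-\|v_+\|_G^2=\|v-v_+\|_G^2+2\langle v_+,G(v-v_+)\rangle$ for $v=p$ and $v=q$. ∎

### 3.1 The ergodic $\mathcal O(1/t)$ bound

We first compare the iterates with a fixed point of $\Omega$. Set

$$D_k=\|x^k-x^{k+1}\|_{G_1}^2+\|y^k-y^{k+1}\|_{G_2}^2+(2-s)\rho\|r^k\|^2\ge0.$$

**Lemma 3.2** Let $\{w^k\}$ satisfy (1.2) with (1.3). For all $w\in\Omega$ and $t\ge0$,

$$\sum_{k=0}^t\big(2\Gamma(\bar w^k,w)+D_k\big)\le\|w^0-w\|_{\mathcal T}^2. \tag{3.3}$$

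**Proof** By (2.4), Lemma 3.1 applies to $d=w^k-w$, $d_+=w^{k+1}-w$ and $r=r^k$. Here $\mu-\rho r=\bar\lambda^k-\lambda$ and $r-Bq=A(x^{k+1}-x)+(Ax+By-b)$, so

$$\begin{aligned}
P&=\langle x^{k+1}-x,\ \xi^{k+1}-A^\top\lambda\rangle+\langle\bar\lambda^k-\lambda,\ Ax+By-b\rangle,\\
Q&=\langle y^{k+1}-y,\ \eta^{k+1}-B^\top\lambda\rangle.
\end{aligned}$$

Thus $P+Q\ge\Gamma(\bar w^k,w)$ by (2.1) and (2.5). Adding (3.1) and (3.2) gives the contraction inequality

$$2\Gamma(\bar w^k,w)+D_k\le\|w^k-w\|_{\mathcal T}^2-\|w^{k+1}-w\|_{\mathcal T}^2.$$

Sum over $k$ and use $\mathcal T\succeq0$. ∎

**Theorem 3.1** Let $\{w^k\}$ satisfy (1.2) with (1.3). For $t\ge0$, the average $w_t=(u_t,\lambda_t)=\frac1{t+1}\sum_{k=0}^t\bar w^k$ belongs to $\Omega$, and

$$\Phi(u_t)-\Phi(u)+(w_t-w)^\top\mathcal F(w)\le\frac{\|w-w^0\|_{\mathcal T}^2}{2(t+1)}\qquad\forall w\in\Omega. \tag{3.4}$$

**Proof** Drop the terms $D_k$ in (3.3), and use the convexity of $\Omega$ and of $\Gamma(\cdot,w)$. ∎

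### 3.2 The nonergodic $\mathcal O(1/t)$ bound

We now compare each iterate with its successor.

**Theorem 3.2** Let $\{w^k\}$ satisfy (1.2) with (1.3), let $w^*\in\Omega^*$, and let $\kappa=\min\{1,(2-s)/s\}$. For every $t\ge1$,

$$\|w^t-w^{t+1}\|_{\mathcal T}^2\le\frac{\|w^0-w^*\|_{\mathcal T}^2}{\kappa t}. \tag{3.5}$$

In particular, (1.4) holds.

**Proof** Let $k\ge1$. By (2.4), Lemma 3.1 applies to $d=w^{k-1}-w^k$, $d_+=w^k-w^{k+1}$ and $r=r^{k-1}-r^k$. Since $z(d_+)=s\rho r^k$, the intermediate quantity is

$$h_k=\|x^k-x^{k+1}\|_{G_1}^2+\|y^{k-1}-y^k\|_{G_2}^2+s\rho\|r^k\|^2.$$

Here $\mu-\rho r=\bar\lambda^{k-1}-\bar\lambda^k$ and $r-Bq=A(x^k-x^{k+1})$, so

$$P=\langle x^k-x^{k+1},\xi^k-\xi^{k+1}\rangle,\qquad Q=\langle y^k-y^{k+1},\eta^k-\eta^{k+1}\rangle.$$

Both are nonnegative by (2.6). Hence (3.1) and (3.2) give

$$\|w^k-w^{k+1}\|_{\mathcal T}^2\le h_k\le\|w^{k-1}-w^k\|_{\mathcal T}^2.$$

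Chaining these inequalities shows that $\|w^t-w^{t+1}\|_{\mathcal T}^2\le h_k$ for $1\le k\le t$. Therefore

$$\kappa t\,\|w^t-w^{t+1}\|_{\mathcal T}^2\le\kappa\sum_{k=1}^th_k\le\sum_{k=0}^tD_k\le\|w^0-w^*\|_{\mathcal T}^2.$$

The middle inequality compares the two sums square by square, using $\kappa\le1$ and $\kappa s\le2-s$. The last one is (3.3) with $w=w^*$, since $\Gamma(\bar w^k,w^*)\ge0$. ∎

## 4 An example

This section is not needed for the proofs. It shows two limits to improving Theorem 3.2. Consider

$$\min\{|y|\mid x+y=0,\ x,y\in\mathbb R\},$$

which has the saddle point $w^*=0$. Take $\rho=1$, $G_1=G_2=0$, $w^0=(0,1,0)$ and $0<s\le2$.

The $x$-step gives $r^k=\lambda^k$. By (2.4) and (2.5), the rest of the iteration is determined by

$$\lambda^{k+1}+y^{k+1}=(1-s)\lambda^k+y^k,\qquad\lambda^{k+1}\in\partial|\cdot|(y^{k+1}).$$

By induction, $y^t=0$ and $\lambda^t=(1-s)^{t-1}$ for $t\ge1$, with the convention $0^0=1$. Thus

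$$\|w^t-w^{t+1}\|_{\mathcal T}^2=s(1-s)^{2t-2},\qquad\|w^0-w^*\|_{\mathcal T}^2=\frac1s.$$

For $s=1$ and $t=1$, both sides of (3.5) equal $1$. So the right side of (3.5) cannot be multiplied by a universal constant smaller than $1$. For $s=2$, the squared step equals $2$ for every $t\ge1$. So the nonergodic rate does not extend to $\alpha+\gamma=2$.

## 5 Conclusions

For positive semidefinite proximal matrices and $0<\alpha+\gamma<2$, the two complexity theorems of Zhang and Peng follow from two substitutions into Lemma 3.1. Comparing the iterates with a fixed vector gives the ergodic bound. Comparing consecutive iterates then gives, whenever a saddle point exists, the nonergodic bound without the term $\|y^0-y^1\|_{G_2}^2$. The only analytic input is the first-order optimality of the two subproblems.
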